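# Instance-Optimal Online Gradient Descent for Pairwise Learning with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In online pairwise learning each new example is compared with the whole history, although only a small part of that history can be stored. AlQuabeh, Mukhoty and Gu (2023) proposed to exploit the geometry of the data by stratifying the buffer. We determine, up to logarithmic factors, how much memory geometry can save on every dataset in every metric space.

Consider convex losses whose gradients are bounded and Lipschitz in the past example, and let $\mathrm{med}_k$ be the $k$-median cost of the $T$ examples. We give an online gradient method that stores $O(k\log^3T)$ examples, evaluates at most three gradients per round, and has expected regret $O(\sqrt T+\mathrm{med}_k/\sqrt k)$. It needs no independence assumption, and the stream may react to the learner. Conversely, for every dataset and every $k$ there is a smooth loss for which any learner with $k/\mathrm{polylog}\,T$ bits suffers regret $\mathrm{med}_k/(\sqrt k\,\mathrm{polylog}\,T)$ on some ordering of that same dataset. This holds even if the learner knows the dataset in advance.

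The memory needed for regret $R\gtrsim\sqrt T$ is therefore, up to logarithmic factors, the least $k$ with $\mathrm{med}_k\le R\sqrt k$. For data spread evenly over $d$ dimensions, regret $O(\sqrt T)$ takes memory $\tilde\Theta(T^{d/(d+2)})$.

## 1 Introduction

Ranking, AUC maximization and metric learning all score a model on two examples at a time. In the online form of these problems, the example received in round $t$ is paired with its $t-1$ predecessors. Online gradient descent (OGD) attains regret $O(\sqrt T)$, provided that it keeps the entire stream.

The usual remedy is a buffer of $s$ past examples (Zhao et al., 2011). For i.i.d. data one stored example is enough (Yang et al., 2021). Without that assumption, the known guarantee for a uniformly sampled buffer is roughly $T/\sqrt s$ (Kar et al., 2013). Those authors ask for either sublinear regret with a constant buffer or a lower bound.

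AlQuabeh, Mukhoty and Gu (2023) observed that uniform sampling ignores the geometry of the data. Nearby examples give similar gradients, so one can cluster the history and keep a representative of each cluster. Their proposal leaves three questions open. First, the model is trained on the buffer, so the buffer gradient is biased, and their analysis of dependent streams assumes this coupling away. Second, their clustering rule has no guarantee against the best clustering. Third, it is not known whether an entirely different summary of the past could do much better.

**Table 1.** Guarantees for online pairwise learning. Here $C_d$ is a Rademacher complexity constant, $\eta$ is a step size, and $\mathbb V(u_t)$ is the gradient variance.

| Method | Stream | Memory | Gradients per round | Guarantee |
|---|---|---|---|---|
| OGD on all pairs | arbitrary | $T$ examples | $t-1$ | $O(\sqrt T)$ |
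| Kar et al. (2013) | non-adaptive | $s$ examples | $s$ | $\tilde O(\sqrt T+C_dT/\sqrt s)$ |
| Yang et al. (2021) | i.i.d. | 1 example | 1 | excess risk $\tilde O(T^{-1/2})$ |
| AlQuabeh et al. (2023) | i.i.d., or no coupling | $s$ examples | $s$ | $O(1/\eta+\eta\sum_t\mathbb V(u_t))$ |
| Theorem 4 | arbitrary, adaptive | $\tilde O(k)$ examples | $\le3$ | $O(\sqrt T+\mathrm{med}_k/\sqrt k)$ |
| Theorem 7 (any learner) | worst order of any dataset | $k/\mathrm{polylog}\,T$ bits | unlimited | $\tilde\Omega(\mathrm{med}_k/\sqrt k)$ |

This paper answers all three questions. Its contributions are as follows.

- **An algorithm without coupling.** Cluster centers give a biased gradient, which is corrected at a few secret random rounds. Each correction uses a stored example once and then discards it. The regret is controlled by the optimal offline $k$-median cost.
- **A matching lower bound on every dataset.** It applies to all learners with bounded memory, whether or not they use a buffer. Once the loss is fixed, the adversary only chooses the order of the data.
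- **The role of stratification.** The variance objective of AlQuabeh et al. is equivalent to our complexity measure up to logarithmic factors. If its optimal value is $\mathbb V^*$, the regret caused by limited memory is $T\sqrt{\mathbb V^*}$ in the same sense. Independent noise of that variance would cost only $\sqrt{T\mathbb V^*}$.

Section 2 fixes the setting, Section 3 describes the algorithm, and Section 4 states the regret bounds. Section 5 reviews earlier work, Section 6 gives examples, and Section 7 concludes. The proofs are in Appendix A.

## 2 Problem Setting

Examples lie in a metric space $(\mathcal Z,\rho)$. Models lie in the closed unit ball $\mathcal W$ of a Hilbert space $\mathcal H$, such as an RKHS or a space of random features. After seeing $z_1,\dots,z_{t-1}$ the learner announces $w_{t-1}\in\mathcal W$. It then receives $z_t$ and incurs $L_t(w_{t-1})$. The local loss and the regret are

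$$
L_t(w)=\frac1{t-1}\sum_{i<t}\ell(w,z_t,z_i),\qquad 
\mathcal R_T=\sum_{t=2}^TL_t(w_{t-1})-\min_{w\in\mathcal W}\sum_{t=2}^TL_t(w).
$$

The learner knows $\ell$ and $T\ge2$, and it observes only the examples. A stream is *adaptive* if $z_t$ may depend on $w_1,\dots,w_{t-1}$. Throughout, $J=\lfloor\log_2T\rfloor+1$, so that $2^{J-1}\le T<2^J$.

A *dataset* $X$ is a multiset of $T$ examples. Define

$$
\mathrm{med}_k(X)=\inf_{C\subseteq\mathcal Z,\ |C|\le k}\ \sum_{z\in X}\rho(z,C),\qquad 
\Gamma_k(X)=\frac{\mathrm{med}_k(X)}{\sqrt k}.
$$

The sequence $\Gamma_k$ is nonincreasing, and for every integer $j\ge1$,

$$
\Gamma_{jk}\le\Gamma_k/\sqrt j. \tag{1}
$$

For $m\ge1$, an *$m$-bit learner* carries a state in $\{0,1\}^m$ from one round to the next. Its new state and its model are arbitrary functions of the old state, the new example, the round number and a random string. The random string is free of charge. The functions may depend on the loss and on the dataset.

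### 2.1 Assumptions

**Assumption 1 (Convexity).** Each $\ell(\cdot,z,z')$ is convex on $\mathcal W$ and has a subgradient $\nabla\ell(w,z,z')$ of norm at most $1$ at every $w\in\mathcal W$.

**Assumption 2 (Smoothness in the past example).** For all $w,z,z',z''$,
$$\|\nabla\ell(w,z,z')-\nabla\ell(w,z,z'')\|\le\rho(z',z'').$$

A loss satisfying both is *admissible*. In view of Assumption 1 we may truncate the metric, so we always take $\rho\le2$.

The $M$-smoothness assumption of AlQuabeh et al. (2023) gives Assumption 2 with $\rho=\min\{2,M\|z'-z''\|\}$. With the discrete metric $\rho=2\cdot\mathbf 1[z'\ne z'']$, Assumption 2 holds automatically, so every convex Lipschitz loss is covered after scaling.

### 2.2 Preliminaries

**Variance of a stratified gradient.** Let

$$
\mathrm{str}_k(X)=\inf\ \sum_{j=1}^k|\mathcal C_j|\sum_{z\in\mathcal C_j}\rho(z,c_j)^2,
$$

where the infimum is over partitions of $X$ into at most $k$ strata $\mathcal C_j$ and over centers $c_j$. For Euclidean distances, $\mathrm{str}_k/T^2$ is the optimal value of the variance bound that AlQuabeh et al. seek to minimize. The first lemma shows that it carries the same information as $\Gamma_k$.

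**Lemma 1.** For every dataset and every $k$, we have $\Gamma_k^2\le\mathrm{str}_k$ and $\mathrm{str}_{4kJ}\le4\Gamma_k^2$.

The proof is in Appendix A.1.

**Regret and second moments.** Write $g_t=\frac1{t-1}\sum_{i<t}\nabla\ell(w_{t-1},z_t,z_i)$. Given estimates $u_t$ of $g_t$, we start at $w_1=0$ and use the adaptive step size of Streeter and McMahan (2010):

$$
w_t=\Pi_{\mathcal W}(w_{t-1}-\eta_tu_t),\qquad \eta_t=\sqrt{2/V_t},\qquad V_t=1+\sum_{i=2}^t\|u_i\|^2. \tag{2}
$$

**Lemma 2.** Let $(\mathcal F_t)$ be a filtration such that $w_{t-1}$ and $z_1,\dots,z_t$ are $\mathcal F_t$-measurable and $u_t$ is $\mathcal F_{t+1}$-measurable. If $\mathbb E[u_t\mid\mathcal F_t]=g_t$ for all $t$, then $\mathbb E\mathcal R_T\le4\sqrt{\mathbb EV_T}$.

This is standard, and Appendix A.2 recalls the proof. The estimate must be unbiased *given the current model*, which a reused buffer does not ensure.

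## 3 Proposed Method

The method keeps two kinds of examples. Centers are reused in every round, and nothing is assumed about their independence from the model. Correction samples have no influence on the model before the single round in which they are used.

### 3.1 Online Stratification

Each arriving example $z_t$ joins the stratum of its nearest current center $c_t$. Let $d_t=\rho(z_t,c_t)$ and $Q_t=\sum_{i\le t}d_i$. The example then becomes a center for future arrivals with a probability that grows with $d_t/Q_t$, as in online facility location (Meyerson, 2001). Only the centers and the sizes of their strata are stored.

### 3.2 Single-Use Corrections

The true gradient splits as

$$
g_t=\frac1{t-1}\sum_{i<t}\nabla\ell(w_{t-1},z_t,c_i)+\frac1{t-1}\sum_{i<t}\Delta_{t,i}, \tag{3}
$$

where $\Delta_{t,i}=\nabla\ell(w_{t-1},z_t,z_i)-\nabla\ell(w_{t-1},z_t,c_i)$. Assumption 2 gives $\|\Delta_{t,i}\|\le d_i$.

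The first sum depends only on stored data. To estimate the second, we select a random set of *audit rounds* before the stream begins. Each audit round owns one slot, which holds a past example sampled with probability proportional to $d_i$.

### 3.3 The Algorithm

> **Algorithm 1: Audited Pairwise OGD**
>
> **Input:** horizon $T$ and an integer $k\ge1$. Set $n=12kJ^2$.
>
> Make each $t\in\{2,\dots,T\}$ an audit round independently with probability $p_t=\min\{1,n/(t-1)\}$. Give each audit round an empty slot. Receive $z_1$ and make it a center with count $1$. Set $c_1=z_1$, $d_1=Q_1=0$ and $w_1=0$.
>
> **For** $t=2,\dots,T$:
>
> 1. Receive $z_t$. Draw a center $c$ with probability proportional to its count, and set $u_t=\nabla\ell(w_{t-1},z_t,c)$.
> 2. If $t$ is an audit round and its slot holds $(z_i,c_i)$, add $\dfrac{Q_{t-1}}{p_t\,(t-1)\,d_i}\,\Delta_{t,i}$ to $u_t$. Discard the slot of round $t$, if any.
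> 3. Update the model by (2).
> 4. Find the nearest center $c_t$ and increase its count by one. Set $d_t=\rho(z_t,c_t)$ and $Q_t=Q_{t-1}+d_t$.
> 5. If $d_t>0$, overwrite each remaining slot with $(z_t,c_t)$, independently with probability $d_t/Q_t$.
> 6. With probability $\pi_t=\min\{1,nd_t/(2+Q_t)\}$, add $z_t$ as a center with count $0$.

To make the memory bound hold surely, the algorithm stops updating if the number of audit rounds or of added centers would exceed $3n(1+\ln T)$. We call the version without this safeguard *uncapped*.

## 4 Regret Analysis

For a dataset $X$ and a target regret $R>0$, define

$$
k_R(X)=\min\{k\ge1:\ \mathrm{med}_k(X)\le R\sqrt k\}.
$$

**Theorem 3.** There are absolute constants $C,c>0$ such that the following hold for every metric space, every dataset $X$ of $T$ examples, and every $R\ge C\sqrt T$.

**(a)** Algorithm 1 with a suitable $k=O(k_R(X))$ stores $O(k_R(X)\log^3T)$ examples. It has $\mathbb E\mathcal R_T\le R$ for every admissible loss and every ordering of $X$.

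**(b)** There is an admissible loss, with models of dimension $O(\log T)$, such that every $m$-bit learner with $\mathbb E\mathcal R_T\le R$ on all orderings of $X$ has $m\ge c\,k_R(X)/\log^5T$.

Appendix A.8 derives this from Theorems 4 and 7 below.

**Remark (examples and bits).** The two parts also match when both are measured in bits. If $X$ is known, a stored example is an index of $O(\log T)$ bits. Make three changes to the algorithm:

- Replace $\rho$ by the metric $\lceil T\rho\rceil/T$. This raises $\mathrm{med}_k$ by at most $1$.
- Round the increments of $V_t$ up to integers. This raises $V_T$ by at most $T$.
- Round each iterate toward zero with error at most $T^{-4}$. Since $1/\eta_t=O(T^{3/2})$, this adds $O(1)$ to the bound in Appendix A.2.

With $D$-dimensional models, the algorithm then uses $O(k\log^4T+D\log(DT))$ bits.

### 4.1 Regret of the Algorithm

**Theorem 4.** Besides the model, Algorithm 1 stores $O(k\log^3T)$ examples and scalars. It evaluates at most three gradients per round. For every admissible loss and every stream, adaptive or not,

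$$
\mathbb E\mathcal R_T\le C_1\Big(\sqrt T+\sqrt{\mathbb E\,\Gamma_k(X)^2}\Big),
$$

where $X=\{z_1,\dots,z_T\}$ and $C_1$ is an absolute constant. For a fixed dataset the second term is $\mathrm{med}_k(X)/\sqrt k$.

The bound does not involve the dimension of $\mathcal H$, and the algorithm needs no estimate of $\mathrm{med}_k$. The proof (Appendix A.5) combines Lemma 2 with two facts about the uncapped algorithm, proved in Appendices A.3 and A.4.

**Lemma 5.** The estimates $u_t$ satisfy the hypotheses of Lemma 2, and
$$\mathbb E\big[\|u_t\|^2\mid\mathcal F_t\big]\le10+\frac{2Q_{t-1}^2}{n(t-1)}.$$

**Lemma 6.** On every stream, adaptive or not, $Q_T\le16\,\mathrm{med}_k(X)+26kJ$ with probability at least $1-1/T$.

### 4.2 Regret of an Arbitrary Learner

**Theorem 7.** For every dataset $X$ and every $m\ge1$ there is an admissible loss, with models of dimension $O(\log T)$, such that every $m$-bit learner has

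$$
\mathbb E\mathcal R_T\ \ge\ \frac{\Gamma_{1024mJ}(X)}{2^{17}J^2}
$$

on some ordering of $X$. The gradient of this loss is $2$-Lipschitz in $w$ and $1$-Lipschitz in each of the two examples.

The proof has two steps. First, any dataset that is expensive to cluster contains many well-separated groups of a common size.

**Lemma 8.** Let $k\ge2$ and suppose that $\beta=\mathrm{med}_{kJ}(X)/(8kJ^2)$ is positive. Then for some integer $q\ge1$, the dataset $X$ contains $k$ disjoint groups of $q$ examples such that examples in different groups are more than $\beta/q$ apart.

Second, the order of such groups can encode a message, followed by a question about that message.

**Lemma 9.** Let $N\ge64m$ be a power of two, and let $D$ be the least power of two with $D\ge8\ln N$. Suppose $X$ contains $8N$ disjoint groups of $q$ examples, with examples in different groups more than $r>0$ apart. Then there is an admissible loss on the unit ball of $\mathbb R^D$, as smooth as stated in Theorem 7, for which every $m$-bit learner has
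$$\mathbb E\mathcal R_T\ge2^{-10}\,qr\sqrt{N/D}$$
on some ordering of $X$.

The lemmas are proved in Appendices A.6 and A.7, and the theorem in Appendix A.8.

**Remark.** The hard orderings are fixed in advance and consist of four phases. So a few shifts in the data already force the lower bound, while Theorem 4 tolerates a fully adaptive stream.

## 5 Related Work

Zhao et al. (2011) introduced reservoir buffers for AUC maximization, and Wang et al. (2012) related all-pairs regret to generalization. Kar et al. (2013) pointed out the coupling between model and buffer and controlled it by uniform convergence. Their bound does not adapt to the cluster structure of the stream. For the square loss, the history can be replaced by moments (Gao et al., 2013) or, on i.i.d. data, by a saddle-point formulation (Ying et al., 2016).

The closest work is that of AlQuabeh et al. (2023). From it we take the idea of clustering the history and the Lipschitz condition that makes clustering useful. Zhao and Zhang (2014) used a similar objective for stratified minibatches. AlQuabeh, de Vazelhes and Gu (2024) later proposed to keep one running average and one random example. Theorem 7 shows that summaries of constant size, stored to logarithmic precision, cannot give $O(\sqrt T)$ regret for all admissible losses without an assumption on the stream.

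The rate $k^{-1/2-1/d}$ and lower bounds by disjoint bump functions go back to randomized quadrature (Bakhvalov, 1959). Quantization is an established control variate and stratification tool (Corlay and Pagès, 2010). Creutzig et al. (2009) relate quadrature error to quantization numbers. These results count function evaluations for a known measure, whereas we count memory for a sequence of interdependent queries.

Several other ingredients are borrowed. Importance-weighted updates at random rounds come from label-efficient prediction (Cesa-Bianchi et al., 2005). Discarding randomness once it has been exposed is the principle behind sketch switching (Ben-Eliezer et al., 2020). The slots are weighted reservoirs (Chao, 1982). Lemma 6 adapts the analyses of Meyerson (2001) and Liberty et al. (2016) to adaptive streams. Lemma 8 uses region growing (Awerbuch, 1985), and the loss in Lemma 9 uses disjoint spherical caps as in Feldman (2016). Measuring optimality by the worst ordering of each input follows Afshani et al. (2017).

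## 6 Examples

We report no experiments. Instead we evaluate the characterization on three kinds of data.

**Low-dimensional data.** Let $\mathcal Z=[0,1]^d$ with the maximum norm and $d$ fixed. Dividing the cube into equal subcubes gives $\mathrm{med}_k\le Tk^{-1/d}$ for every dataset. Now take a grid of $T$ points with spacing $T^{-1/d}$, and let $k\le T/4^d$. A ball of radius $k^{-1/d}/8$ contains at most $T/(2k)$ grid points, so $\mathrm{med}_k\ge Tk^{-1/d}/16$.

Hence regret $O(\sqrt T)$ takes memory $\tilde\Theta(T^{d/(d+2)})$ on the grid. A buffer of about $\sqrt T$ examples is more than enough on a line, right in the plane, and too small from dimension three on.

**Clusters with outliers.** Suppose all but $\varepsilon T$ examples lie within distance $\sigma$ of $K$ prototypes. Then $\mathrm{med}_K\le(\sigma+2\varepsilon)T$, so $\tilde O(K+(\sigma+\varepsilon)^2T)$ stored examples give regret $O(\sqrt T)$. Covering the data by small balls can require $\varepsilon T$ strata for the outliers alone.

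**Data without geometry.** If all pairwise distances are at least $1$, then $(T-k)/2\le\mathrm{med}_k\le2T$. Regret $R\in[C\sqrt T,T]$ then takes memory $\tilde\Theta(T^2/R^2)$.

We can also apply Lemma 9 directly, to $\Theta(m)$ equally frequent values in the discrete metric. For large $T$ this gives regret $\Omega(T/\sqrt{m\log 2m})$. A constant number of bits thus forces linear regret, which is a lower bound of the kind requested by Kar et al. (2013).

## 7 Conclusion

For convex losses with gradients Lipschitz in the data, the $k$-median cost of a dataset determines, up to logarithmic factors, the memory needed to learn from it in an arbitrary order. Online clustering with single-use corrections attains this limit, and no other summary of the past does substantially better.

The optimality statement concerns the worst admissible loss on each dataset, so a particular loss with more structure may need less memory. We have not optimized the logarithmic factors. The cost of representing a kernel model, for example by random features, is separate from the memory for the history studied here.

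## Appendix A. Proofs

### A.1 Proof of Lemma 1

For any strata and centers, two applications of Cauchy–Schwarz give

$$
\sum_j|\mathcal C_j|\sum_{z\in\mathcal C_j}\rho(z,c_j)^2\ \ge\ \sum_j\Big(\sum_{z\in\mathcal C_j}\rho(z,c_j)\Big)^2\ \ge\ \frac{\mathrm{med}_k^2}{k}.
$$

For the second claim, fix at most $k$ centers. Let $e(z)$ be the distance from $z$ to the nearest one, and let $E=\sum_{z\in X}e(z)$. If $E=0$ then $\mathrm{str}_k=0$, so assume $E>0$ and put $\theta=E/(kJ)$.

Make each example with $e(z)>\theta$ a singleton stratum, at zero cost. Classify the others by their nearest center and their level. Level $l\in\{0,\dots,J-1\}$ means $\theta2^{-l-1}<e(z)\le\theta2^{-l}$, and level $J$ means $e(z)\le\theta2^{-J}$. Cut each class of level $l$ into full strata of $2^l$ examples and at most one smaller stratum. Each of these costs at most $\theta^2$.

There is no full stratum of level $J$, because $T<2^J$. So each singleton above and each full stratum contributes more than $\theta/2$ to $E$, and there are at most $2kJ$ of them. There are at most $k(J+1)\le2kJ$ other strata. Thus $\mathrm{str}_{4kJ}\le4kJ\theta^2\le4E^2/k$. Take the infimum over the centers. ∎

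### A.2 Proof of Lemma 2

Projection is nonexpansive, so for every $w\in\mathcal W$,

$$
\langle u_t,w_{t-1}-w\rangle\le\frac{\|w_{t-1}-w\|^2-\|w_t-w\|^2}{2\eta_t}+\frac{\eta_t}2\|u_t\|^2 .
$$

The step sizes are nonincreasing, $\mathcal W$ has diameter $2$, and $\sum_t\|u_t\|^2/\sqrt{V_t}\le2\sqrt{V_T}$. Summing over $t$ therefore gives $\sum_t\langle u_t,w_{t-1}-w\rangle\le2\sqrt{2V_T}$. By convexity,

$$
\mathcal R_T\le2\sqrt{2V_T}+\sum_t\langle g_t-u_t,w_{t-1}\rangle+\Big\|\sum_t(u_t-g_t)\Big\|.
$$

The middle term has mean zero. Martingale differences are orthogonal, so the last term has second moment at most $\mathbb EV_T$. Jensen's inequality and $2\sqrt2+1<4$ finish the proof. ∎

### A.3 Proof of Lemma 5

Implement all random choices with independent uniform variables. Let $\xi_t$ collect three of these sources: the variable deciding whether $t$ is an audit round, the variables used to overwrite the slot of round $t$, and the variable for step 1 of round $t$. Let $\mathcal F_t$ be generated by $\xi_2,\dots,\xi_{t-1}$, all variables of step 6, and any randomness of the adversary.

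In the uncapped algorithm, $\xi_t$ affects neither the model nor the centers before $u_t$ is formed. By induction, $w_{t-1}$, the examples $z_1,\dots,z_t$ and the pairs $(c_i,d_i)_{i<t}$ are $\mathcal F_t$-measurable. Also $u_t$ is $\mathcal F_{t+1}$-measurable, and $\xi_t$ is independent of $\mathcal F_t$.

Condition on $\mathcal F_t$. The vector drawn in step 1 has the first term of (3) as its mean. Given that $t$ is an audit round, its slot holds an index $i<t$ with $d_i>0$ with probability

$$
\frac{d_i}{Q_i}\prod_{j=i+1}^{t-1}\frac{Q_{j-1}}{Q_j}=\frac{d_i}{Q_{t-1}}.
$$

Indices with $d_i=0$ have $\Delta_{t,i}=0$. So the correction in step 2 has the second term of (3) as its mean, and $\mathbb E[u_t\mid\mathcal F_t]=g_t$.

The correction is nonzero with probability at most $p_t$, and its norm is at most $Q_{t-1}/(p_t(t-1))$. Using $1/p_t\le1+(t-1)/n$ and $Q_{t-1}\le2(t-1)$, we obtain

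$$
\mathbb E\big[\|u_t\|^2\mid\mathcal F_t\big]\le2+\frac{2Q_{t-1}^2}{p_t(t-1)^2}\le10+\frac{2Q_{t-1}^2}{n(t-1)}.\qquad∎
$$

### A.4 Proof of Lemma 6

For $i\le T$ and $l\in\{0,\dots,J\}$, call round $t$ a *visit* to $(i,l)$ if $t\ge\max\{i,2\}$ and $\rho(z_t,z_i)\le2^{2-l}$. Consider the process

$$
Z_t=\exp\Big(\sum_{\text{visits }j\le t}\pi_j\Big)\cdot\mathbf 1[\text{no visit up to round }t\text{ added a center}].
$$

Both $\pi_t$ and whether $t$ is a visit are determined before the coin of step 6 is tossed. Since $e^\pi(1-\pi)\le1$, the process is a nonnegative supermartingale starting at $1$. By the maximal inequality it exceeds $e^{3J}$ with probability at most $e^{-3J}$.

We have $T^2(J+1)\le8^J\le e^{3J}$. A union bound thus shows that the following holds with probability at least $1-1/T$:

> For every $(i,l)$, the values $\pi_t$ sum to at most $3J$ over the visits that precede the first visit adding a center (over all visits, if none does).

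Assume this event. Take any set $C$ of at most $k$ points, possibly depending on the whole stream, and let $e_t=\rho(z_t,C)$. Classify the rounds by the nearest point of $C$ and by level. Level $l<J$ means $2^{-l}<e_t\le2^{1-l}$, and level $J$ means $e_t\le2^{1-J}$. There are at most $2kJ$ classes.

Fix a class of level $l$ and let $i$ be its first round. Every round $t\ge2$ of the class is a visit to $(i,l)$. Let $t^*$ be the first visit to $(i,l)$ that adds a center, with $t^*=\infty$ if there is none.

- A round $2\le t<t^*$ of the class added no center, so $\pi_t<1$ and $d_t=\pi_t(2+Q_t)/n$. These rounds contribute at most $3J(2+Q_T)/n$ to $Q_T$.
- Round $t^*$ contributes at most $2$.
- A round $t>t^*$ of the class has $d_t\le\rho(z_t,z_{t^*})\le2^{3-l}\le8e_t+8/T$.

Summing over classes and using $n=12kJ^2$,

$$
Q_T\le\tfrac12(2+Q_T)+4kJ+8\sum_te_t+8.
$$

Hence $Q_T\le16\sum_te_t+8kJ+18$. Take the infimum over $C$. ∎

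### A.5 Proof of Theorem 4

First consider the uncapped algorithm. Lemma 5 and $\sum_{t=2}^T1/(t-1)\le2J$ give

$$
\mathbb EV_T\le10T+\frac{\mathbb EQ_T^2}{3kJ}.
$$

Always $Q_T\le2T$, so if $kJ>T$ the right side is $O(T)$. If $kJ\le T$, we use Lemma 6 to get

$$
\mathbb EQ_T^2\le512\,\mathbb E\,\mathrm{med}_k(X)^2+1352k^2J^2+4T.
$$

In both cases $\mathbb EV_T=O(T+\mathbb E\,\Gamma_k(X)^2)$, and Lemma 2 gives the regret bound.

It remains to account for the cap. Let $\mu=n(1+\ln T)$. Then $\sum_tp_t\le\mu$, and on every sample path

$$
\sum_t\pi_t\le n\sum_t\frac{d_t}{2+Q_t}\le n\ln\frac{2+Q_T}2\le\mu.
$$

Let $B$ be the number of audit rounds or the number of added centers. It is a sum of indicators whose conditional means sum to at most $\mu$, so $\mathbb Ee^B\le e^{(e-1)\mu}$. Thus $\Pr[B>3\mu]\le e^{-\mu}\le1/T$.

The capped and uncapped runs therefore coincide with probability at least $1-2/T$. Since $|\mathcal R_T|\le2T$ and $\Gamma_k\le2T$, capping changes $\mathbb E\mathcal R_T$ by at most $8$ and $\mathbb E\Gamma_k^2$ by at most $8T$. Both changes are absorbed by the $\sqrt T$ term.

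The capped algorithm holds $O(\mu)=O(kJ^3)$ centers and slots. Step 1 uses one gradient and step 2 uses at most two. ∎

### A.6 Proof of Lemma 8

Suppose that no such groups exist. We construct at most $kJ$ centers of cost less than $8kJ^2\beta$, contradicting the definition of $\beta$.

Fix $l\in\{0,\dots,J-1\}$, and put $q=2^l$ and $r_l=\beta/q$. Repeat the following step until no example remains. Choose a remaining example as a *seed*, and let $B_j$ consist of the remaining examples within distance $jr_l$ of it. Some $j\in\{0,\dots,J-1\}$ has $|B_{j+1}|\le2|B_j|$, since otherwise $|B_J|>2^J>T$. Call $B_j$ a *core*, and remove $B_{j+1}$.

Different cores are more than $r_l$ apart. Call a core *large* if it has at least $q$ examples, and *small* otherwise.

There are fewer than $k$ large cores, since otherwise trimming them would give the groups. The small cores contain at most $2k(q-1)$ examples in total. Indeed, for $q=1$ there are none. For $q\ge2$, a larger total would let us merge small cores greedily into $k$ unions of sizes between $q$ and $2(q-1)$, and trimming would again give the groups.

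Every removed set is at most twice as large as its core and lies within $Jr_l$ of its seed. So all but $4k(2^l-1)$ examples lie within $Jr_l$ of the seed of a large core.

Let $C$ contain the seeds of the large cores for all $J$ values of $l$. Then $|C|\le kJ$. Every example is within $Jr_0$ of $C$, and for each $l$ at most $4k2^l$ examples are farther than $Jr_l$. Hence

$$
\sum_{z\in X}\rho(z,C)\le TJr_{J-1}+\sum_{l=1}^{J-1}4k2^l\cdot Jr_{l-1}<2J\beta+8kJ(J-1)\beta\le8kJ^2\beta.\qquad∎
$$

### A.7 Proof of Lemma 9

Since $N\ge64$ is a power of two and $N\ge8\ln N$, we have $64\le D\le N$, and $D$ divides $N$. Also $r<2$, because $\rho\le2$.

**Step 1: functions of the examples.** The open $r/2$-neighborhoods of the $8N$ groups are disjoint. Keep the $4N$ groups whose neighborhoods contain the fewest examples of $X$, and let $U$ be the union of the kept groups. At least $T/2$ examples are at distance at least $r/2$ from $U$. For each kept group $A$ define

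$$
\phi_A(z)=\big(r/4-\rho(z,A)\big)_+,\qquad \chi(z)=\min\big\{1,\ (4\rho(z,U)/r-1)_+\big\}.
$$

Each $\phi_A$ is $1$-Lipschitz, is at most $r/4$, and equals $r/4$ on $A$. Points where two different $\phi_A$ are positive are more than $r/2$ apart. The function $\chi$ is $4/r$-Lipschitz, vanishes on $U$, and equals $1$ on at least $T/2$ examples. If $\chi(z)>0$, then $\phi_A(z)=0$ for every kept $A$.

Name the kept groups $A_{b,\epsilon}$ and $A'_{b,\epsilon}$, with $b\in[N]$ and $\epsilon\in\{\pm1\}$.

**Step 2: functions of the model.** By Hoeffding's inequality, a random vector in $\{\pm1\}^D$ has inner product above $D/2$ with a fixed sign vector with probability at most $e^{-D/8}\le1/N$. So we can greedily choose $\sigma^1,\dots,\sigma^N\in\{\pm1\}^D$ such that the unit vectors $e_a=\sigma^a/\sqrt D$ satisfy $\langle e_a,e_{a'}\rangle\le1/2$ for $a\ne a'$. Since $\|e_a+e_{a'}\|\le\sqrt3<7/4$, the caps $\{w\in\mathcal W:\langle w,e_a\rangle\ge7/8\}$ are disjoint.

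Let $\psi$ be the convex function that vanishes for $x\le7/8$ and has $\psi'(x)=\min\{1,16(x-7/8)_+\}$. Then

$$
\psi(15/16)=\tfrac1{32},\qquad\psi(1)=\tfrac3{32},\qquad\psi(x)-x\ge-\tfrac{29}{32}, \tag{4}
$$

with equality in the last relation for $x\in[15/16,1]$.

Let $H$ be an $N\times N$ Hadamard matrix, so that $H_{ab}=\pm1$ and $H^\top H=NI$. Let $\iota:[N]\to[D]$ take each value $N/D$ times. Writing $w^{(j)}$ for the $j$th coordinate of $w$, attach to the groups the convex functions

$$
f_{A_{b,\epsilon}}(w)=\frac1{\sqrt D}\sum_{a=1}^N(1+\epsilon H_{ab})\,\psi(\langle w,e_a\rangle),\qquad 
f_{A'_{b,\epsilon}}(w)=-\epsilon\,w^{(\iota(b))}.
$$

Because the caps are disjoint and $D\ge64$, every $\nabla f_A$ has norm at most $1$ and is $4$-Lipschitz on $\mathcal W$.

**Step 3: the loss.** Define

$$
\ell(w,z,z')=\chi(z)\sum_{A\text{ kept}}\phi_A(z')\,f_A(w).
$$

This loss is convex in $w$. Its gradient has norm at most $r/4\le1/2$ and is $2$-Lipschitz in $w$. The gradient is Lipschitz in $z$ with constant $(4/r)(r/4)=1$.

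Now compare two values $z',z''$ of the last argument. If different functions $\phi_A$ are positive at the two points, the gradients differ by at most $r/2<\rho(z',z'')$. Otherwise at most one $\phi_A$ is involved, and it is $1$-Lipschitz. So $\ell$ is admissible and has the stated smoothness.

**Step 4: the ordering.** Draw $\tau\in\{\pm1\}^N$ and $a\in[N]$ uniformly and independently. Present $X$ in four phases:

1. the groups $A_{b,\tau_b}$ for $b=1,\dots,N$;
2. the groups $A'_{b,\epsilon}$ with $\epsilon=\sigma^a_{\iota(b)}$, for $b=1,\dots,N$;
3. all examples with $\chi>0$, in a fixed order;
4. all remaining examples.

In phases 1, 2 and 4 we have $\chi(z_t)=0$, so $L_t\equiv0$. The first two phases have $Nq$ rounds each. Hence the rounds of phase 3 and the weights $\gamma_t=\chi(z_t)/(t-1)$ in that phase do not depend on $(\tau,a)$. By Step 1, $\sum_t\gamma_t\ge1/2$.

Let $Y=H\tau$. Examples of phase 3 contribute nothing as past examples. So in that phase

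$$
L_t(w)=\gamma_t\,\frac{qr}{4\sqrt D}\,F(w),\qquad 
F(w)=\sum_{a'=1}^N(N+Y_{a'})\,\psi(\langle w,e_{a'}\rangle)-N\langle w,e_a\rangle. \tag{5}
$$

**Step 5: a comparator.** Let $w^\circ=e_a$ if $Y_a<0$, and $w^\circ=\frac{15}{16}e_a$ otherwise. By (4) and the disjointness of the caps,

$$
F(w^\circ)=-\tfrac{29}{32}N+\tfrac1{16}Y_a-\tfrac1{32}|Y_a|.
$$

All coefficients $N+Y_{a'}$ are nonnegative. Dropping the terms with $a'\ne a$ and using (4), we get for every $w\in\mathcal W$

$$
F(w)-F(w^\circ)\ \ge\ \tfrac1{32}|Y_a|+Y_a\,\zeta(w),\qquad \zeta(w)=\psi(\langle w,e_a\rangle)-\tfrac1{16}. \tag{6}
$$

Note that $|\zeta(w)|\le1/16$.

**Step 6: what the learner remembers.** Fix the learner's random string, and let $S$ be its state after phase 1. This is a function of $\tau$ with at most $2^m$ values. The examples of phases 2 and 3 depend only on $a$. So in every round $t$ of phase 3, the model $w_{t-1}$ is a function of $(S,a)$.

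Let $\bar\tau=\mathbb E[\tau\mid S]$. The coordinates of $\tau$ are independent, so superadditivity of mutual information and Pinsker's inequality give

$$
m\ln2\ \ge\ I(\tau;S)\ \ge\ \sum_bI(\tau_b;S)\ \ge\ \tfrac12\,\mathbb E\|\bar\tau\|^2 .
$$

Since $a$ is uniform and independent of $\tau$, we have $\mathbb E[Y_a\mid S,a]=(H\bar\tau)_a$ and $\mathbb E(H\bar\tau)_a^2=\mathbb E\|\bar\tau\|^2$. Therefore

$$
\big|\mathbb E[Y_a\,\zeta(w_{t-1})]\big|\le\tfrac1{16}\sqrt{2m\ln2}.
$$

On the other hand, given $a$, the variable $Y_a$ is a sum of $N$ independent signs. Thus $\mathbb EY_a^2=N$ and $\mathbb EY_a^4\le3N^2$, and Hölder's inequality gives $\mathbb E|Y_a|\ge\sqrt{N/3}$. With $N\ge64m$, inequality (6) yields

$$
\mathbb E\big[F(w_{t-1})-F(w^\circ)\big]\ \ge\ \frac{\sqrt N}{32}\Big(\frac1{\sqrt3}-\frac{\sqrt{2\ln2}}4\Big)\ \ge\ \frac{\sqrt N}{128}.
$$

Insert this into (5) and sum over phase 3:

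$$
\mathbb E\mathcal R_T\ \ge\ \frac12\cdot\frac{qr}{4\sqrt D}\cdot\frac{\sqrt N}{128}=2^{-10}\,qr\sqrt{N/D}.
$$

This holds for every random string. Averaging over the string, some fixed $(\tau,a)$, and hence some fixed ordering, has at least this expected regret. ∎

### A.8 Proofs of Theorems 7 and 3

**Theorem 7.** Let $N$ be the power of two with $64m\le N<128m$. If $\mathrm{med}_{8NJ}(X)=0$, the claimed bound is zero and the zero loss suffices. Otherwise $N<T$, so the dimension in Lemma 9 satisfies $D<16\ln N\le16J$.

Lemma 8 with $k=8N$ provides groups with $qr=\mathrm{med}_{8NJ}(X)/(64NJ^2)$. Lemma 9 then gives

$$
\mathbb E\mathcal R_T\ \ge\ \frac{\mathrm{med}_{8NJ}(X)}{2^{16}J^2\sqrt{ND}}\ \ge\ \frac{\Gamma_{8NJ}(X)}{2^{17}J^2}\ \ge\ \frac{\Gamma_{1024mJ}(X)}{2^{17}J^2}.\qquad∎
$$

**Theorem 3.** For (a), take $C=2C_1$ and $k=\lceil4C_1^2\rceil\,k_R(X)$. By (1), $\Gamma_k(X)\le R/(2C_1)$. Theorem 4 then gives $\mathbb E\mathcal R_T\le R$.

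For (b), let $m_0$ be the largest integer with $2^{44}m_0J^5<k_R(X)$. It suffices to show that regret at most $R$ forces $m\ge m_0+1$, because $m_0+1\ge k_R(X)/(2^{44}J^5)$. This is immediate if $m_0=0$. Otherwise the definition of $k_R$ and (1) give

$$
R<\Gamma_{2^{44}m_0J^5}(X)\le\frac{\Gamma_{1024m_0J}(X)}{2^{17}J^2}.
$$

For the loss that Theorem 7 provides with $m=m_0$, every learner with at most $m_0$ bits therefore has expected regret above $R$ on some ordering of $X$. ∎
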